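# Implicit Regularization in Tensor Factorization Can Drive All Norms to Infinity from Gaussian Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin and Cohen showed that gradient flow on a matrix factorization can send every norm of the learned matrix to infinity. Their divergence theorem requires an exactly balanced initialization, which is a measure zero condition, and a determinant of the right sign. We show that neither is needed in third order tensor (CP) factorization, a non-linear model they studied empirically.

We construct completion problems with $0/1$ observations and a rank two solution. On these problems, gradient flow over a factorization that can express every tensor drives the loss to zero at rate $t^{-3/4}$, while an unobserved entry grows in magnitude like $(8t)^{3/8}$. For a fixed $3\times3\times10$ problem with nine components, this happens on open sets of initializations arbitrarily close to the origin. With independent $\mathcal N(0,\alpha^2)$ weights and $\alpha$ small but fixed, it happens with probability arbitrarily close to one. The latter result requires the first two modes to be large relative to $\ln^3R$, where $R$ is the number of components, and the length of the third to lie well between $\alpha^{-12/5}$ and $\alpha^{-3}$. The exponent $3$ is sharp. The mechanism is that observed zeros act as weight decay, which permanently suppresses all components but one.

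## 1 Introduction

An overparameterized model can fit its training data in many ways, and the optimizer decides among them. A popular account of this *implicit regularization* says that the optimizer prefers small norm. For matrix completion by linear neural networks, Gunasekar et al. [2] conjectured such a preference, and Arora et al. [3] disputed it.

Razin and Cohen [1] gave a strong counterexample, based on completing
$$\begin{pmatrix}*&1\\1&0\end{pmatrix}.\tag{1}$$
Under balanced initialization, the determinant of the learned matrix keeps its sign. If that sign is positive, the loss can vanish only if the missing entry diverges. Thus every norm and quasi-norm tends to infinity, although the model can represent finite solutions.

This argument has three limitations. Independently drawn Gaussian weights are almost surely not balanced. The determinant condition is guaranteed only with probability $1/2$. Finally, convergence of the loss is proved in [1] only for depth two with scaled identity initialization. The first limitation is the most serious, because imbalance is known to force exponential convergence in wide depth two linear networks [11]. It leaves open whether infinite norms are an artifact of the idealization.

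**Question.** *In a factorization whose rank is unconstrained, can gradient flow from an ordinary random initialization of fixed scale drive the loss to zero and all norms to infinity?*

We answer affirmatively for third order tensor factorization, which is the second model of [1] and corresponds to a non-linear neural network [14]. We embed (1) in a tensor and observe additional zeros. The resulting problems remove all three limitations:

1. Divergence occurs on open sets of initializations, which can be taken arbitrarily close to the origin (Theorem 1).
2. Under independent Gaussian initialization of small fixed scale, its probability is arbitrarily close to one for suitable tensor dimensions (Theorem 2). The length of the third mode depends on that scale.
3. In both cases the loss provably converges to zero, and we determine the rates of convergence and divergence.

We also give two limits on further strengthening. Too many observed zeros prevent learning altogether (Proposition 2). Moreover, divergence with vanishing loss is impossible for generic observed values (Proposition 3).

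Section 2 discusses earlier work and Section 3 defines the model. Section 4 contains the construction and results, and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Related work

The closest result is that of [1]. Its extended version also treats approximately balanced initialization, with guarantees that end at a time or norm level determined by the imbalance. Li et al. [4] relate vanishing initialization to greedy low rank learning, and obtain a counterexample to nuclear norm minimization with a finite limit. Vardi and Shamir [13] rule out explicit regularizers for a ReLU neuron.

For tensor factorization, Razin et al. [5] prove that a rank one trajectory is followed for any prescribed time or distance once the initialization is small enough. They assume Huber loss, non-zero observations, balancedness and a leading component. Greedy behavior is studied further in [6, 17]. The first stage of our proof shares the idea that one component outgrows the others. Tracking over a finite horizon does not give divergence at a fixed initialization, however, since another component may grow later. Our main task is to prevent this forever.

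Unbounded behavior is familiar when rank is explicitly constrained, both for tensor approximation [9] and for matrix completion [10]. Overparameterized symmetric tensor decomposition can have spurious local minima [7], and [8] gives general obstructions to second order guarantees for tensor formats. We know of no earlier theorem giving divergence from an open set of initializations for a rank-unconstrained factorization with squared loss, on observations that it can fit exactly.

Our conservation laws refine the standard ones of [12, 5]. We also draw on the observation that weight decay makes the origin attracting for products of three or more factors [15]. Here that effect is produced by the data, with no penalty term.

## 3 Tensor factorization

Given observations $\{b_{i,j,k}\}_{(i,j,k)\in\Omega}$, let
$$\ell(\mathcal W)=\tfrac12\sum_{(i,j,k)\in\Omega}(\mathcal W_{i,j,k}-b_{i,j,k})^2 .$$
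A factorization with $R$ components represents the tensor as
$$\mathcal W=\sum_{r=1}^R w_r^{(1)}\otimes w_r^{(2)}\otimes w_r^{(3)} .$$
The *rank* of a tensor is the least number of components that can represent it. We write $\theta$ for the vector of all weights, set $\phi(\theta)=\ell(\mathcal W)$, and study the gradient flow $\dot\theta=-\nabla\phi(\theta)$. Throughout, $|\cdot|$ denotes the Euclidean (Frobenius) norm. The flow exists for all $t\ge0$, because $|\theta(t)-\theta(0)|^2\le t\,\phi(\theta(0))$. We abbreviate $\ell(t)=\ell(\mathcal W(t))$.

Our tensors have shape $(d+2)\times(d+2)\times(D+1)$ with $d,D\ge1$, and we always take
$$R\ge(d+2)^2 .$$
Every tensor of this shape equals $\sum_{i,j}e_i\otimes e_j\otimes\mathcal W_{i,j,\cdot}$, so the parameterization imposes no constraint.

## 4 All norms can diverge without balancedness

### 4.1 A tensor completion problem

We observe three entries of the first slice,
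$$b_{1,2,1}=b_{2,1,1}=1,\qquad b_{2,2,1}=0,\tag{2}$$
and two blocks of zeros:
$$b_{i,j,k}=0\quad\text{whenever } k\ge2 \text{ and exactly one of } i,j \text{ is at most } 2.\tag{3}$$
Let $\mathcal W^*$ be the solution whose unobserved entries are all zero. It has rank two and $|\mathcal W^*|=\sqrt2$.

All norms and quasi-norms on a finite dimensional space are equivalent. The solutions that nearly minimize any one of them therefore form a bounded set. As in [1], approaching rank one requires leaving every bounded set.

**Proposition 1.** *A solution with $\mathcal W_{1,1,1}=x$ has distance at least $(x^2+2)^{-1/2}$ from the tensors of rank at most one. For $x\neq 0$, the solution $\mathcal W^*+x\,e_1\otimes e_1\otimes e_1$ has distance at most $1/|x|$ from them.*

*Proof.* The submatrix (1) has singular values with product $1$, and the larger is at most $\sqrt{x^2+2}$. The corresponding submatrix of a rank one tensor has rank at most one, which gives the lower bound. For the upper bound, change entry $(2,2,1)$ to $1/x$. ∎

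**Definition 1.** A trajectory *escapes* if, as $t\to\infty$,
$$\ell(t)=\Theta(t^{-3/4})\qquad\text{and}\qquad \frac{|\mathcal W_{1,1,1}(t)|}{(8t)^{3/8}}\to1 .$$

Along an escaping trajectory, every norm and quasi-norm satisfies $\|\mathcal W(t)\|=\Omega(\ell(t)^{-1/2})$ and tends to infinity. This is the relation between norm and loss that [1] obtains under balancedness.

### 4.2 Divergence on an open set

**Theorem 1.** *Let $d\ge1$ and $D\ge R\ge(d+2)^2$. For the observations (2)–(3), every neighborhood of $\theta=0$ contains a non-empty open set of initializations whose trajectories escape.*

*Proof sketch (complete proof in Appendix A.3).* Suppose the third mode vectors are linearly independent on the coordinates $k\ge2$. Then the components cannot cancel each other on the zeros (3), and each must fit those zeros separately.

A component can do so by concentrating its first two vectors on the coordinates $\{1,2\}$, or on the remaining coordinates. For a component of the second kind, the zeros act as weight decay on the coordinates $\{1,2\}$. This restoring force has constant strength, whereas the force from the residual in (2) vanishes. Such a component never comes to help with (2).

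If exactly one component is of the first kind, it must solve (1) alone, and it can do so only at infinity. ∎

The smallest instance is a $3\times3\times10$ tensor with nine components. On it, every initialization with a positive density near the origin leads to escape with positive probability.

### 4.3 Divergence with high probability

For suitable dimensions, the dynamics itself selects exactly one component of the first kind.

**Theorem 2.** *There is an absolute constant $C_*$ with the following property. Fix $d\ge1$ and $R\ge(d+2)^2$, and set*
$$\delta=C_*\frac{(\ln R)^{3/2}}{\sqrt d}.$$
*Let $D=D(\alpha)$ satisfy $\alpha^{12/5}D\to\infty$ and $\alpha^3D\to0$ as $\alpha\to0$. Use the observations (2)–(3), and draw all weights independently from $\mathcal N(0,\alpha^2)$.*

*Let $\mathcal E_\alpha$ be the event that the trajectory escapes and that $\mathcal W(t)$ stays within distance $\alpha^{3/2}$ of the tensors of rank at most one for all $t\ge0$. Then*
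$$\liminf_{\alpha\to0}\ \Pr(\mathcal E_\alpha)\ge1-\delta .$$

*Proof sketch (complete proof in Appendices A.4 and A.5).* At first the components evolve almost independently, following a quadratic system that blows up in finite time. With probability at least $1-\delta$, the earliest blow-up time is well separated from the others. The condition $\alpha^3D\to0$ ensures that the zeros do not stop the winning component.

The winner then reduces the residual at rate $t^{-3/8}$, so the other components would need time of order $\alpha^{-8/5}$ to grow. The zeros suppress them in time of order $(\alpha^4D)^{-1}$, which is shorter when $\alpha^{12/5}D\to\infty$. ∎

The event $\mathcal E_\alpha$ concerns the limit $t\to\infty$ at a *fixed* value of $\alpha$. For example, with $D=\lceil\alpha^{-5/2}\rceil$, every sufficiently small $\alpha$ gives escape with probability at least $1-2\delta$.

The theorem also allows heavy overparameterization. Every tensor of the given shape has rank at most $(d+2)^2$, yet $\delta\to0$ as $d\to\infty$ whenever $R=\exp(o(d^{1/3}))$.

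Individual weights and the initial tensor are small in this regime. The third mode vectors, however, have norm about $\alpha\sqrt D$, which is large. Theorem 1 covers initializations whose entire weight vector is small.

### 4.4 Limits of the phenomenon

The exponent $3$ in Theorem 2 cannot be increased.

**Proposition 2.** *In the setting of Theorem 2, suppose instead that $\alpha^3D\to\infty$. Then the probability that the weights stay bounded and $\ell(t)\to1$ has limit inferior at least $1-\delta$.*

*Proof sketch (complete proof in Appendix A.6).* The zeros now suppress every component before any of them can grow. ∎

Theorems 1 and 2 make divergence stable under perturbation of the initialization. The same cannot be achieved for perturbation of the observed values. This is a direct consequence of the Sard theorem of Kurdyka, Orro and Simon [16].

**Proposition 3.** *Fix any matrix or tensor factorization and any set $\Omega$. For all $b\in\mathbb R^\Omega$ outside a closed set of measure zero, every trajectory whose loss tends to zero is bounded.*

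*Proof sketch (complete proof in Appendix A.7).* Outside the generalized critical values of the parameterization, the decrease of the residual controls the growth of $\ln(1+|\theta|)$. ∎

## 5 Summary

On specially designed third order completion problems, gradient flow from independent Gaussian weights can fit the observations while sending every norm to infinity, with probability arbitrarily close to one. The phenomenon discovered in [1] can thus arise without balancedness or a determinant constraint.

Our results concern gradient flow, and they do not settle the Question for matrix factorization. We have not shown that the exponent $12/5$ is necessary. We also do not know whether a single problem can give divergence with high probability at all sufficiently small initialization scales.

## A Deferred proofs

### A.1 Notation and basic estimates

Split the weight vectors as
$$w_r^{(1)}=(u_r,q_r),\qquad w_r^{(2)}=(v_r,p_r),\qquad w_r^{(3)}=(s_r,c_r),$$
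where $u_r,v_r\in\mathbb R^2$, $p_r,q_r\in\mathbb R^d$, $s_r\in\mathbb R$ and $c_r\in\mathbb R^D$. Define
$$B=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad X=\sum_rs_ru_rv_r^\top,\quad P=\sum_ru_r\otimes p_r\otimes c_r,\quad Q=\sum_rq_r\otimes v_r\otimes c_r .$$
Let $G$ be $X-B$ with entry $(1,1)$ replaced by zero. Then $\mathcal W_{1,1,1}=X_{11}$ and
$$\phi=\tfrac12|G|^2+\psi,\qquad \psi:=\tfrac12|P|^2+\tfrac12|Q|^2=\tfrac12\operatorname{tr}(HK).$$
Here $H$ and $K$ are the positive semidefinite $R\times R$ matrices
$$H_{rj}=\langle c_r,c_j\rangle,\qquad K_{rj}=\langle u_r,u_j\rangle\langle p_r,p_j\rangle+\langle v_r,v_j\rangle\langle q_r,q_j\rangle .$$
We also set
$$\Pi=\sum_r(|p_r|^2+|q_r|^2),\qquad I_r=|p_r|^2+s_r^2-|u_r|^2,\qquad J_r=|q_r|^2+s_r^2-|v_r|^2 .$$

Component $1$ will be the one that diverges. Write $u_1=(x_1,x_2)$ and $v_1=(y_1,y_2)$, and put
$$Y=s_1u_1v_1^\top,\qquad E=X-Y,\qquad A=x_1^2-y_2^2,\qquad h=|E|^2+14\psi .$$

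**Lemma 1.** *The following hold along every trajectory.*

*(a) Each $I_r$ and $J_r$ is constant, and $\dot\Pi=-4\psi$. In particular $\int_0^\infty\psi\,dt\le\Pi(0)/4$.*

*(b) If $\|H(0)-\kappa\,\mathrm{Id}\|_{\rm op}<\kappa/4$ and $12\Pi(0)<\kappa$, then*
$$\tfrac\kappa2\,\mathrm{Id}\preceq H(t)\preceq\tfrac{3\kappa}2\,\mathrm{Id}\qquad\text{for all }t\ge0.\tag{4}$$

*(c) Whenever the bounds in (4) hold,*
$$\tfrac\kappa4\operatorname{tr}K\le\psi\le\kappa\operatorname{tr}K,\qquad|\nabla_{u_r}\psi|^2+|\nabla_{v_r}\psi|^2\le3\kappa\Pi\psi,\tag{5}$$
$$|\dot A-2Y_{22}^2|\le2|Y_{22}||E|+14\psi.\tag{6}$$
*Consequently,*
$$Y_{22}^2-h\le\dot A\le3Y_{22}^2+h.\tag{7}$$

*Proof.* (a) The objective is invariant under $(u_r,p_r,s_r)\mapsto(u_r/\mu,\mu p_r,\mu s_r)$. Differentiating at $\mu=1$ gives $\dot I_r=0$, and the argument for $J_r$ is the same. The variables $(p_r,q_r)_r$ enter $\phi$ only through $\psi$, which is homogeneous of degree two in them. Euler's identity gives $\dot\Pi=-4\psi$.

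(c) The bounds on $\psi$ follow from $\psi=\frac12\operatorname{tr}(HK)$. The gradient bound follows from
$$|\nabla_{u_r}\psi|\le|P||p_r||c_r|,\qquad|\nabla_{v_r}\psi|\le|Q||q_r||c_r|.$$
Next,
$$x_1\partial_{x_1}\phi=G_{12}Y_{12}+x_1\partial_{x_1}\psi,\qquad y_2\partial_{y_2}\phi=G_{12}Y_{12}+G_{22}Y_{22}+y_2\partial_{y_2}\psi .$$
We have
$$|x_1\partial_{x_1}\psi|\le|P|\cdot|u_1||p_1|\cdot|c_1|\le\sqrt{2\psi}\,\sqrt{4\psi/\kappa}\,\sqrt{3\kappa/2}=\sqrt{12}\,\psi,$$
and the same bound holds for $y_2\partial_{y_2}\psi$. Hence $|\dot A-2G_{22}Y_{22}|\le14\psi$. Substituting $G_{22}=Y_{22}+E_{22}$ gives (6), and (7) follows.

(b) From $\dot c_r=-\sum_jK_{rj}c_j$ we get $\dot H=-KH-HK$. As long as the bounds in (4) hold, $\|\dot H\|_{\rm op}\le3\kappa\operatorname{tr}K\le12\psi$. By (a), the total change in $H$ is then at most $3\Pi(0)<\kappa/4$. So the bounds remain strict and never fail. ∎

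### A.2 A sufficient condition for escape

The variables that the zeros will suppress are collected in
$$\Psi=|p_1|^2+|q_1|^2+\sum_{r\ge2}(|u_r|^2+|v_r|^2).$$

**Lemma 2.** *For every $\rho\in(0,1)$ there are $\gamma,C_0>0$ with the following property. Let $\kappa,m>0$ with $m^2\le\rho/4$. Suppose a trajectory satisfies (4), and at time $0$:*

*(i) $\phi<2$, $\ \rho<A<1$, $\ |I_1|,|J_1|<\gamma$ and $(1+\kappa)\Pi<\gamma$;*

*(ii) $I_r,J_r>2m^2$ and $|s_r|<m/2$ for every $r\ge2$;*

*(iii) $\overline\Psi:=\Psi(0)\exp(C_0m^{-2/3}\kappa^{-5/3})<\gamma\min\{1,\ \kappa^{1/2},\ m^{9/4}\kappa^{5/8}\}$.*

*Then the trajectory escapes, and $|s_r(t)|<m$ for all $r\ge2$ and $t\ge0$.*

*Proof.* We take $\gamma\le\rho/20$ and decrease it once more in Step 4. The constants $c,C>0$ below depend only on $\rho$, and in particular not on $\gamma$.

Let $[0,t_*)$ be the maximal interval on which
$$\max_{r\ge2}|s_r|<m,\qquad|E|<1,\qquad\int_0^t|E|^2<\gamma.\tag{8}$$
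The first inequality implies $|E|\le m\Psi/2$, so $t_*>0$ by (ii) and (iii). Steps 1–4 take place on $[0,t_*)$, where $\int h\le5\gamma$ by Lemma 1(a).

*Step 1: the leading component stays large and grows slowly.* By (7), $A\ge\rho-5\gamma\ge\rho/2$. Conservation of $I_1$ and $J_1$ shows that $|u_1|^2$ and $|v_1|^2$ both lie within $2\gamma$ of $s_1^2$. Hence
$$s_1^2\ge A-2\gamma,\qquad y_1^2=|v_1|^2-y_2^2\ge A-4\gamma,$$
and therefore
$$x_1^2,\ y_1^2,\ s_1^2\ \ge\ A/2\ \ge\ \rho/4.\tag{9}$$
Since $|G|\le2$ and $|E|<1$, the entries $Y_{12}$ and $Y_{21}$ are at most $4$ in absolute value. As $Y$ has rank one,
$$|Y_{22}|=\frac{|Y_{12}Y_{21}|}{|s_1x_1y_1|}\le CA^{-3/2}.$$
Let $\tilde A=A-\int_0^th$. Then $\rho/2\le\tilde A\le A$, and (7) gives $\frac{d}{dt}\tilde A\le C\tilde A^{-3}$. Thus $\tilde A^4\le1+Ct$. Using the lower bound in (7) as well, we obtain
$$A(t)\le C(1+t)^{1/4},\qquad\int_0^tY_{22}^2\le C(1+t)^{1/4}.\tag{10}$$

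*Step 2: the loss decays.* We have
$$\partial_{y_2}\phi=s_1x_1G_{12}+s_1x_2G_{22}+\partial_{y_2}\psi .$$
By (9), $|s_1x_1|\ge c$ and $|s_1x_2|=|Y_{21}/y_1|\le C$. By (5) and (i), $|\partial_{y_2}\psi|^2\le3\psi$. Therefore
$$G_{12}^2\le C(|\nabla\phi|^2+G_{22}^2+\psi).$$
The derivative with respect to $x_2$ gives the same bound for $G_{21}^2$. It follows that
$$\phi\le C(|\nabla\phi|^2+Y_{22}^2+h).$$
Integrate this inequality, using (10), $\int|\nabla\phi|^2\le2$ and monotonicity of the loss. The result is $t\,\ell(t)\le C(1+t)^{1/4}$. Since also $\ell(t)<2$,
$$\ell(t)\le C(1+t)^{-3/4},\qquad|G(t)|\le Ct^{-3/8}.\tag{11}$$

*Step 3: the other components are suppressed.* Put $\lambda=\kappa m^2$. For $r\ge2$,
$$|p_r|^2=I_r-s_r^2+|u_r|^2\ge m^2,$$
and likewise $|q_r|^2\ge m^2$. By (9), also $|u_1|^2,|v_1|^2\ge m^2$. Thus $\operatorname{tr}K\ge m^2\Psi$, and $4\psi\ge\lambda\Psi$ by (5).

Both $P$ and $Q$ are linear in the variables that make up $\Psi$. Euler's identity therefore gives
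$$\dot\Psi=-4\psi-4\sum_{r\ge2}s_ru_r^\top Gv_r\le(-\lambda+2m|G|)\Psi.\tag{12}$$
By (11), $\Psi(t)\le\Psi(0)\exp(Cmt^{5/8}-\lambda t)$. Now
$$\max_{t\ge0}\big(Cmt^{5/8}-\lambda t/2\big)=C_0m^{8/3}\lambda^{-5/3}=C_0m^{-2/3}\kappa^{-5/3}$$
for a constant $C_0$ depending only on $\rho$. We take this as the $C_0$ of the lemma, and conclude that
$$\Psi(t)\le\overline\Psi e^{-\lambda t/2}.\tag{13}$$

*Step 4: the estimates hold forever.* By (13) and (iii),
$$|E|\le\frac\gamma2,\qquad\int_0^t|E|^2\le\frac{m^2\overline\Psi^2}{4\lambda}=\frac{\overline\Psi^2}{4\kappa}\le\frac{\gamma^2}4 .$$
For $r\ge2$ we have $\dot s_r=-u_r^\top Gv_r$, so
$$|s_r(t)-s_r(0)|\le C\overline\Psi\int_0^\infty t^{-3/8}e^{-\lambda t/2}\,dt\le C\overline\Psi\lambda^{-5/8}\le C\gamma m .$$
Choose $\gamma$ so that the last expression is at most $m/4$. All inequalities in (8) then hold with a uniform margin, so $t_*=\infty$.

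*Step 5: asymptotics.* By (11) and (13), $Y_{12},Y_{21}\to1$ and $Y_{22}\to0$. Hence $Y_{11}Y_{22}\to1$ and $|Y_{11}|\to\infty$. It follows that
$$x_2/x_1=Y_{21}/Y_{11}\to0,\qquad y_2/y_1=Y_{12}/Y_{11}\to0.$$
The quantities $s_1^2,|u_1|^2,|v_1|^2$ differ by bounded amounts, and their product diverges. So $s_1^2\sim x_1^2\sim y_1^2\sim A$, which gives $|Y_{11}|\sim A^{3/2}$ and $Y_{22}^2\sim A^{-3}$.

By (10) and (13), both $E$ and
$$\psi\le\kappa(\Pi+|u_1|^2+|v_1|^2)\Psi$$
decay exponentially, while $A$ grows at most polynomially. Multiplying (6) by $A^3$ gives $A^3\dot A\to2$, so $A^4\sim8t$. Therefore
$$|X_{11}|\sim(8t)^{3/8},\qquad G_{22}^2\sim(8t)^{-3/4}.$$
Together with (11), this proves escape. ∎

### A.3 Proof of Theorem 1

Take a small $\varepsilon\in(0,1)$, and set $\kappa=\varepsilon^2$ and $\rho=\varepsilon^2/2$. Consider the point with $c_r=\varepsilon e_r$ for all $r$ (possible since $D\ge R$), and
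$$u_1=v_1=\varepsilon e_1,\quad s_1=\varepsilon,\quad p_1=q_1=0,$$
$$u_r=v_r=0,\quad s_r=0,\quad p_r=q_r=2me_1\qquad(r\ge2).$$
At this point $H=\kappa\,\mathrm{Id}$, $\phi=1$, $A=\varepsilon^2$, $I_1=J_1=\Psi=0$ and $\Pi\le8Rm^2$. Also $I_r=J_r=4m^2$ for $r\ge2$.

For small enough $m>0$, the hypotheses of Lemma 1(b) and conditions (i)–(iii) of Lemma 2 all hold. With $\rho,\kappa,m$ fixed, these are strict inequalities between continuous functions of $\theta$. They therefore hold on a neighborhood of the point, and every trajectory starting there escapes. The point tends to the origin as $\varepsilon\to0$. ∎

### A.4 The initial race

At early times each triple $(u_r,v_r,s_r)$ approximately solves
$$\dot u=sBv,\qquad\dot v=sBu,\qquad\dot s=u^\top Bv.\tag{14}$$
In the coordinates $a=(u+Bv)/2$ and $\bar a=(u-Bv)/2$, this reads
$$\dot a=sa,\qquad\dot{\bar a}=-s\bar a,\qquad\dot s=|a|^2-|\bar a|^2 .$$
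The system conserves $|a||\bar a|$, $\ s^2-|a|^2-|\bar a|^2$, and the directions of $a$ and $\bar a$.

**Lemma 3.** *For almost every initial value $\xi=(u,v,s)(0)\in\mathbb R^5$, the solution of (14) blows up at a finite time $T(\xi)$, and:*

*(a) $T(\xi)\ge1/|\xi|$, and $T(\mu\xi)=T(\xi)/\mu$ for $\mu>0$.*

*(b) If $|s(t)|\ge2|\xi|$, then $T(\xi)\le t+2/|s(t)|$.*

*(c) As $t\to T(\xi)$, either $s\to+\infty$, $|a|\to\infty$ and $\bar a\to0$, or the same holds with $(a,\bar a,s)$ replaced by $(\bar a,a,-s)$.*

*Proof.* Since $|\xi|^2=s(0)^2+2|a(0)|^2+2|\bar a(0)|^2$, the conservation laws give
$$|\dot s|\ge(|a|-|\bar a|)^2\ge s^2-\tfrac32|\xi|^2 .$$
So $|\dot s|\ge s^2/2$ whenever $|s|\ge2|\xi|$.

When $|s|$ first reaches $2|\xi|$, its derivative is non-negative. From then on $\frac d{dt}|s|\ge s^2/2$, which gives blow-up and (b). If $s$ is positive during this phase then $|a|>|\bar a|$, and the conservation laws give (c). The negative case is symmetric.

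If $|s|$ never reaches $2|\xi|$, the solution is bounded. Since (14) is gradient ascent on $s\,u^\top Bv$, the solution then has an equilibrium as a limit point. At an equilibrium, either $a=\bar a=0$, or $s=0$ and $|a|=|\bar a|$. So one of the conserved quantities $|a||\bar a|$ and $s^2-(|a|-|\bar a|)^2$ vanishes. This confines $\xi$ to a null set.

Finally, the vector field is homogeneous of degree two and has norm at most $|(u,v,s)|^2$, which gives (a). ∎

**Lemma 4.** *Let $\xi_r\in\mathbb R^5$ and $\hat p_r,\hat q_r\in\mathbb R^d$, for $r=1,\dots,R$, be independent standard Gaussian vectors. Let $\hat s_r$ be the last coordinate of the solution of (14) from $\xi_r$. For a suitable absolute constant $C_*$, the following event $\mathcal G$ has probability at least $1-\delta$:*

- *For every $r$, we have $|\hat p_r|^2,|\hat q_r|^2\ge d/2$ and $|\xi_r|\le\sqrt d/20$.*
- *For every $r$, Lemma 3 applies to $\xi_r$, and the associated $a(0),\bar a(0)$ have no zero coordinate.*
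- *A unique index $r_*$ minimizes $T(\xi_r)$, and $|\hat s_r|<\sqrt d/10$ on $[0,T(\xi_{r_*})]$ for all $r\ne r_*$.*

*Proof.* The second item and the uniqueness of $r_*$ hold almost surely. Set $\Lambda=\sqrt{12\ln R}$ and $\eta=20\Lambda/\sqrt d$. We may assume $\eta\le1$, since otherwise $\delta\ge1$ for large $C_*$.

As $\mathbb E\,e^{|\xi_r|^2/4}<6$, we have $\max_r|\xi_r|\le\Lambda\le\sqrt d/20$ except with probability $6R^{-2}$. By the chi-squared lower tail bound, the bounds on $\hat p_r,\hat q_r$ fail with probability at most $2Re^{-d/16}\le2e^{-d/20}$.

Suppose that $\max_r|\xi_r|\le\Lambda$ and that the last item fails for some $r\neq r_*$. Lemma 3(a) and (b) give
$$T(\xi_r)\le T(\xi_{r_*})+20/\sqrt d\le(1+\eta)\,T(\xi_{r_*}).$$
It remains to bound the probability of such a near tie.

Fix $j$, and condition on $\xi_j/|\xi_j|$ and on all $\xi_r$ with $r\ne j$. By homogeneity, there is a threshold $z$ such that $r_*=j$ exactly when $|\xi_j|>z$. A near tie with $r_*=j$ and $|\xi_j|\le\Lambda$ requires $z\le\Lambda$ and $z<|\xi_j|\le(1+\eta)z$.

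The density $f(y)\propto y^4e^{-y^2/2}$ of $|\xi_j|$ satisfies $f(y)\le y\Pr(|\xi_j|>y)$. The conditional probability of a near tie with $r_*=j$ is therefore at most $2\eta\Lambda^2$ times the conditional probability that $r_*=j$. Taking expectations and summing over $j$ gives the bound
$$2\eta\Lambda^2=40\Lambda^3/\sqrt d .$$
All the failure probabilities are $O((\ln R)^{3/2}/\sqrt d)$. ∎

### A.5 Proof of Theorem 2

Write the initialization as $(u_r,v_r,s_r)=\alpha\xi_r$, $\ p_r=\alpha\hat p_r$ and $q_r=\alpha\hat q_r$. Put
$$\kappa=\alpha^2D,\qquad m=\alpha\sqrt d/4 .$$
The assumptions on $D$ become $\alpha^{2/5}\kappa\to\infty$ and $\alpha\kappa\to0$.

The vectors $c_r(0)$ are independent of the other weights. By the law of large numbers,
$$\|H(0)-\kappa\,\mathrm{Id}\|_{\rm op}<\kappa/4\tag{15}$$
with probability tending to one. By Fatou's lemma, it suffices to fix an outcome in $\mathcal G$ and prove the conclusion for all small $\alpha$, uniformly over the $c_r(0)$ satisfying (15). Constants may now depend on this outcome and on $d,R$. They do not depend on $\alpha$ or on the parameters $M,\sigma$ introduced below.

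Relabel the components so that $r_*=1$. Negating $w_1^{(2)}$ and $w_1^{(3)}$ is an isometry that preserves $\mathcal W$ and (15). We may therefore assume that the first alternative of Lemma 3(c) holds for $\xi_1$. From now on $a,\bar a$ refer to component $1$, and $\omega=a(0)/|a(0)|$.

The quantities $\Pi,I_r,J_r$ are $O(\alpha^2)$, so (4) holds by Lemma 1(b). Also $\ell(0)=1+O(\alpha^3+\kappa\alpha^4)<2$.

Let $N=\max_r|(u_r,v_r,s_r)|$. Then $|G+B|=O(N^3)$, and (5) gives $\psi=O(\kappa\alpha^2N^2)$. By the gradient bound in (5), every triple $(u_r,v_r,s_r)$ satisfies (14) up to an additive error
$$O(N^5+\kappa\alpha^2N).\tag{16}$$
Conservation of $I_r$ and $J_r$ also gives
$$|s_r|\le m\quad\Longrightarrow\quad|u_r|,|v_r|=O(\alpha).\tag{17}$$

*Stage 1: from size $\alpha$ to size $M\alpha$.* Let $M$ be a large constant. Choose $\tau_0<T(\xi_1)$ at which the solution of (14) from $\xi_1$ has $|a|=M$ and $s>0$. At that time this solution has $|\bar a|=O(1/M)$.

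By (16), the rescaled triples $\alpha^{-1}(u_r,v_r,s_r)(\tau/\alpha)$ satisfy (14) with error $O(\alpha^3+\alpha\kappa)=o(1)$ on bounded sets. By Grönwall's inequality, they converge uniformly on $[0,\tau_0]$ to the solutions from $\xi_r$. For small $\alpha$, at time $t_0=\tau_0/\alpha$ we thus have $s_1>0$ and
$$\frac{M\alpha}2<|a|<2M\alpha,\qquad\Big|\frac a{|a|}-\omega\Big|+\frac{|\bar a|}{|a|}\le\frac1M,\qquad\max_{r\ge2}|s_r|\le\frac{\alpha\sqrt d}9 .$$

*Stage 2: from size $M\alpha$ to constant size.* Let $\sigma\in(0,1/2)$ be a small constant. Consider the maximal interval starting at $t_0$ on which
$$\frac{M\alpha}2<|a|<\sigma,\qquad|\bar a|<\frac{|a|}2,\qquad\max_{r\ge2}|s_r|<\frac m2.\tag{18}$$
By conservation, $s_1^2=|a|^2+|\bar a|^2+O(\alpha^2)$. For large $M$, it follows that $s_1$ stays positive and $|a|/2\le s_1\le2|a|$.

By (17), $N=O(|a|)$, so the error (16) is $O(|a|^5+\alpha|a|)$. For small $\sigma$ and large $M$, we conclude that
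$$\tfrac14|a|^2\le\frac d{dt}|a|\le3|a|^2,\tag{19}$$
$$\frac d{dt}\frac a{|a|}=O(|a|^4+\alpha),\qquad\frac d{dt}\frac{\bar a}{|a|}=-2s_1\frac{\bar a}{|a|}+O(|a|^4+\alpha).$$
By (19), the interval has length at most $8/(M\alpha)$, and the integral of $|a|^4+\alpha$ over it is $O(\sigma^3+1/M)$. Since $s_1>0$, throughout the interval
$$\Big|\frac a{|a|}-\omega\Big|+\frac{|\bar a|}{|a|}=O(\sigma^3+1/M).\tag{20}$$
For $r\ge2$, (17) gives $\dot s_r=O(\alpha^2)$, so $s_r$ changes by $O(\alpha/M)$.

Recall that $m/2=\alpha\sqrt d/8$. For small $\sigma$ and large $M$, the only way to leave (18) is therefore to reach $|a|=\sigma$. Let $t_1$ be the time at which this happens. The other inequalities in (18) are still strict at $t_1$.

We have $u_1=a+\bar a$ and $Bv_1=a-\bar a$, and $\omega$ has no zero coordinate. Decrease $\sigma$ and increase $M$ if necessary, and then fix both. By (20),
$$|Y_{22}|=|s_1x_2y_2|\ge c|a|^3\quad\text{on }[t_0,t_1].$$
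On this interval $E=O(\alpha^3)$, so $\int_{t_0}^{t_1}h=O(\alpha^2)$ by Lemma 1(a). Now (7) and (19) give
$$A(t_1)\ge A(t_0)+c\int_{2M\alpha}^\sigma z^4\,dz-O(\alpha^2)=\frac{c\,\sigma^5}5-o(1).$$
Also $A(t_1)\le|u_1|^2\le(3\sigma/2)^2<1$. So there is a constant $\rho\in(0,1)$, independent of $\alpha$, with $\rho<A(t_1)<1$ for all small $\alpha$.

*Stage 3: escape.* We apply Lemma 2 from time $t_1$, with this $\rho$.

Condition (i) holds for small $\alpha$, because $I_1$, $J_1$ and $(1+\kappa)\Pi$ tend to zero.

Condition (ii) follows from (18) and
$$I_r,J_r\ge\alpha^2\Big(\frac d2-\frac d{400}\Big)>2m^2 .$$

For condition (iii), (17) gives $\Psi(t_1)=O(\alpha^2)$. Moreover $\kappa\to\infty$, and
$$m^{-2/3}\kappa^{-5/3}=\Theta\big((\alpha^{2/5}\kappa)^{-5/3}\big)\to0,\qquad\frac{m^{9/4}\kappa^{5/8}}{\alpha^2}=\Theta\big((\alpha^{2/5}\kappa)^{5/8}\big)\to\infty .$$
So (iii) holds for small $\alpha$, and the trajectory escapes.

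In all three stages, $|s_r|\le m$ for $r\ge2$. By (17), (4) and $\Pi=O(\alpha^2)$, the sum of these components has norm $O(\alpha^2\sqrt\kappa)=o(\alpha^{3/2})$ at all times. This proves the claim on the distance from rank one. ∎

### A.6 Proof of Proposition 2

As in Appendix A.5, fix an outcome in $\mathcal G$ and assume (15), with the same $\kappa$ and $m$. Then (4) holds, and now $\kappa m\to\infty$. Let $\Psi_0=\sum_{r\ge1}(|u_r|^2+|v_r|^2)$.

As long as $|s_r|<m$ for every $r$, conservation gives $|p_r|,|q_r|\ge m$ and $u_r,v_r=O(\alpha)$. In particular $|G|\le2$. The computation leading to (12) yields
$$\dot\Psi_0\le(-\kappa m^2+4m)\Psi_0\le-\tfrac12\kappa m^2\Psi_0 .$$
Since $|\dot s_r|\le\Psi_0$, each $s_r$ changes by at most
$$\frac{2\Psi_0(0)}{\kappa m^2}=O(1/\kappa)=o(\alpha).$$
Initially $|s_r|\le m/5$, so $|s_r|<m$ holds forever.

Thus all $u_r$ and $v_r$ tend to zero, and the other weights are bounded by Lemma 1. Consequently $X,P,Q\to0$ and $\ell(t)\to\frac12|B|^2=1$. ∎

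### A.7 Proof of Proposition 3

Let $F$ be the polynomial map taking $\theta$ to the entries of the factorization in $\Omega$, and let
$$\nu(\theta)=\min_{|z|=1}|dF(\theta)^\top z|.$$
The theorem of [16] states that for a $C^1$ semialgebraic map $F$ into $\mathbb R^\Omega$, the set
$$\mathcal K=\{b:\ F(\theta_n)\to b\ \text{ and }\ (1+|\theta_n|)\,\nu(\theta_n)\to0\ \text{ for some sequence }\theta_n\}$$
is closed and semialgebraic, of dimension less than $|\Omega|$. In particular it has measure zero.

Let $b\notin\mathcal K$. Then there is $c>0$ such that $(1+|\theta|)\nu(\theta)\ge c$ whenever $|F(\theta)-b|<c$. Consider a trajectory on which $g=|F(\theta)-b|$ tends to zero. If $g$ ever vanishes, the trajectory is stationary. Otherwise, for all large $t$,
$$-\dot g=\frac{|\dot\theta|^2}g\ge\nu(\theta)|\dot\theta|\ge\frac{c\,|\dot\theta|}{1+|\theta|}.$$
Integrating shows that $\ln(1+|\theta(t)|)$ is bounded. ∎
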